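# The Solvability Complexity Index of Compositions of Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Wu, and Chaffey solve $0\in A(Bx)$, with $A$ and $B$ maximal monotone, by resolvent iterations when one factor is strongly monotone. We determine how far this hypothesis can be relaxed, on the scale of strong, uniform, strict, and plain monotonicity, in a separable infinite-dimensional Hilbert space. Algorithms may be adaptive and randomized and may evaluate resolvents exactly with any step sizes, but they are not given moduli of monotonicity. Uniform monotonicity of $B$ is enough for convergence. Uniform monotonicity of $A$ is not: no algorithm converges to the solution, even weakly, on all solvable problems with $A$ uniformly and $B$ strictly monotone.

More generally, for any number of factors and any assignment of the four types to them, we find the least number of nested limits that solves every solvable instance. For $n$ strictly monotone factors it is exactly $n$. For a merely monotone outer factor and a strictly monotone inner factor, no finite number suffices. The lower bounds hold for Lipschitz gradients of convex functions and for problems with a unique solution.

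## 1. Introduction

The basic convergence theorems of monotone operator theory ask only that a solution exist. Under that assumption the proximal point method converges weakly to a zero of a maximal monotone operator, and Douglas–Rachford splitting does the same for a sum of two [2]. Strict, uniform, and strong monotonicity improve the conclusion, but convergence does not depend on them.

Qu, Wu, and Chaffey [11] extended resolvent splitting to $0\in Hx+A(Bx)-b$. For the pure composition $0\in A(Bx)$ their iteration is
$$
y^{k+1}=J_{\alpha A}y^k,\qquad \bar y^k=(1+\theta)y^{k+1}-\theta y^k,\qquad x^{k+1}=J_{\beta B}(x^k+\beta\bar y^k),\tag{1.1}
$$
where $J_{\alpha A}=(I+\alpha A)^{-1}$. On solvable problems, they prove that $x^k$ converges weakly to a solution if $A$ is strongly monotone. It converges strongly if $B$ is strongly monotone and the first row is anchored [11, Theorem 5.3 and Remark 5.5].

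By analogy with sums, one might expect a better algorithm to need only monotonicity. We show that in infinite dimensions there is no such algorithm. We measure the obstruction exactly for every inclusion
$$
0\in A_1(A_2(\cdots A_nx))\tag{1.2}
$$
whose factors are prescribed to be strongly, uniformly, strictly, or merely monotone.

### 1.1. Relation to existing impossibility results

Impossibility theorems for splitting usually restrict the form of the method. Ryu's theorem for sums of three operators [13], for example, concerns frugal methods without lifting, and additional memory overcomes it. Our lower bounds place no restriction on memory, coefficients, or the processing of resolvent values.

Our measure of difficulty is the solvability complexity index (SCI) of Hansen [5] and Ben-Artzi et al. [3]: the least number of nested limits that solves a problem. It is shown in [3] that infinite linear systems given by their matrix entries need two limits, and that decision problems from the arithmetical hierarchy have arbitrarily large index. Deriving SCI lower bounds from the Baire hierarchy is a method of Colbrook [4], which we use here.

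The closest result for monotone problems that we know is due to Neumann [9]. He shows that finding a fixed point of a nonexpansive map on the Hilbert ball is Weihrauch-equivalent to taking one limit. This corresponds to one factor, in a model with finite-precision input. We need two further things: limits must accumulate under composition, and they must remain necessary when each query returns an exact vector.

Our simplest lower bound resembles Bakushinskii's theorem [1] that an ill-posed equation cannot be regularized without knowing the noise level. Indeed, one must solve $y^\star\in Bx$ from approximations to a zero $y^\star$ of $A$. That theorem does not apply here, because the algorithm can query $A$. For instance, if $A=\nabla g$ is Lipschitz and $B$ is bounded, linear, and self-adjoint, gradient descent on $g\circ B$ solves every solvable instance in the weak sense, however ill-posed $B$ is.

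### 1.2. The number of limits

Write $\mathsf S,\mathsf U,\mathsf T,\mathsf M$ for the strongly monotone, uniformly monotone, strictly monotone, and arbitrary maximal monotone operators. Table 1 gives our result for two factors. An entry $1$ means that an ordinary convergent algorithm exists.

**Table 1.** Least number of nested limits for $0\in A(Bx)$ in infinite dimensions.

| | $B\in\mathsf S$ | $B\in\mathsf U$ | $B\in\mathsf T$ | $B\in\mathsf M$ |
|---|---|---|---|---|
| $A\in\mathsf S$ | 1 | 1 | 1 | 1 |
| $A\in\mathsf U$ | 1 | 1 | 2 | 2 |
| $A\in\mathsf T$ | 1 | 1 | 2 | 2 |
| $A\in\mathsf M$ | 1 | 1 | $\infty$ | $\infty$ |

The first row and first column are covered by [11]. We show that the anchored form of (1.1) also covers the second column. Thus the methods of [11] converge on every class in the table on which any method does.

### 1.3. Lower-bound mechanism

We construct uniformly monotone operators whose zero is a prescribed vector, and for which an exact query at any other point reveals only finitely many coordinates of that vector. The norm of a block of coordinates then records whether some coordinate in the block is nonzero. Encoding an existential quantifier in a norm is a classical device of computable analysis [10].

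We next show that the inverse of a strictly monotone gradient can evaluate any sequence of bounded smooth functions with bounded first and second derivatives. Each inner factor can therefore read the block norms and write them into new coordinates, which adds one quantifier and costs one limit. If the outer factor is merely monotone, it can leave most coordinates free. A single inner factor can then check arbitrarily many quantifiers at once.

### 1.4. Contributions and organization

1. We determine the index of (1.2) in infinite dimensions for all $n$ and all $4^n$ assignments of types (Theorem 6.1).
2. We show that one uniformly monotone factor of unknown modulus and $n-1$ fixed strictly monotone factors require $n$ limits (Theorem 5.3).
3. We construct one strictly monotone gradient $B$ for which no finite number of limits solves $0=A(Bx)$ for all monotone gradients $A$ with a unique solution (Theorem 5.4).
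4. We realize every closed subset of a separable Hilbert space as the solution set of a composition in a larger space (Corollary 4.3).

Section 2 defines the model, and Section 3 proves the upper bounds. Section 4 constructs the operators used in the lower bounds of Section 5. Section 6 assembles the classification and shows that infinite dimension and unknown moduli are both needed.

## 2. Problem classes and towers of algorithms

Unless stated otherwise, $\mathcal X$ is a separable infinite-dimensional real Hilbert space. All such spaces are isometric, so each construction may use a convenient model. We write $\mathbb N=\{1,2,\ldots\}$ and denote the standard basis of $\ell^2$ by $(e_k)$.

### 2.1. Four types of factors

Let $\mathsf M$ be the class of maximal monotone operators on $\mathcal X$. An operator $A\in\mathsf M$ belongs to one of the following subclasses if the stated inequality holds for all $a\in Ax$ and $a'\in Ax'$.

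- $\mathsf S$: $\langle x-x',a-a'\rangle\ge\mu\|x-x'\|^2$ for some fixed $\mu>0$.
- $\mathsf U$: $\langle x-x',a-a'\rangle\ge\phi(\|x-x'\|)$ for some fixed nondecreasing $\phi:[0,\infty)\to[0,\infty)$ that vanishes only at $0$.
- $\mathsf T$: $\langle x-x',a-a'\rangle>0$ whenever $x\ne x'$.

Thus $\mathsf S\subset\mathsf U\subset\mathsf T\subset\mathsf M$. For $A\in\mathsf T$, each set $A^{-1}y$ has at most one element. By a *smooth gradient* we mean an everywhere defined, $2$-Lipschitz gradient of a convex function.

For a word $\tau\in\{\mathsf S,\mathsf U,\mathsf T,\mathsf M\}^n$, let $\mathcal P_\tau$ consist of the tuples $(A_1,\ldots,A_n)$ with $A_i\in\tau_i$ for which (1.2) has a solution. The inclusion is equivalent to the lifted system
$$
z_0=0,\qquad z_{i-1}\in A_iz_i\quad(1\le i\le n),\qquad x=z_n.\tag{2.1}
$$
This is a feed-forward cascade. Finite-dimensional cascades with all blocks strongly monotone are treated in [11, Section 6].

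Let $p$ be the first index with $\tau_p\ne\mathsf S$, and put $p=n$ if there is none. Define
$$
h(\tau):=\begin{cases}\infty,&\text{if }\tau_i=\mathsf M\text{ and }\tau_j\in\{\mathsf T,\mathsf M\}\text{ for some }i<j,\\[1mm] 1+\#\{j>p:\tau_j\in\{\mathsf T,\mathsf M\}\},&\text{otherwise.}\end{cases}\tag{2.2}
$$
We will show that $h(\tau)$ is the number of limits that $\mathcal P_\tau$ requires.

### 2.2. The oracle model

A *query* is a triple $(i,\lambda,v)$ with $\lambda>0$ and $v\in\mathcal X$. Its answer is the exact vector $J_{\lambda A_i}v$. In the lower bounds all factors are single-valued, and we also allow forward queries, which return $A_iv$.

A *procedure* assigns to each finite list of previous answers either a next query or a final output in $\mathcal X$. No continuity or computability is assumed. A randomized procedure may also depend on a random seed. We then require that, for each tuple of maximal monotone operators, the queries, stopping time, and output are measurable in the seed.

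**Definition 2.1 (Towers).** A *tower of height* $h\ge1$ is a family of procedures indexed by $\mathbf k\in\mathbb N^h$, with a common seed and outputs $x_{\mathbf k}$. It *solves* an instance if, almost surely, every procedure stops and
$$
\lim_{k_h\to\infty}\cdots\lim_{k_1\to\infty}x_{\mathbf k}
$$
exists and satisfies (1.2). Each inner limit must exist for all values of the remaining indices. The tower solves the instance *strongly* or *weakly* according to the topology in which the limits are taken.

A tower of height one is an iterative algorithm that makes finitely many queries per iteration. This includes resolvent splittings with lifting, inertia, anchoring, line searches, or restarts.

## 3. Upper bounds

We use two results of Liu, Moursi, and Vanderwerff [7, Theorem 4.5 and Lemma 4.4(iv)]. For $A\in\mathsf U$:

- **(U1)** $A$ is surjective and $A^{-1}$ is uniformly continuous.
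- **(U2)** For each $\varepsilon>0$ there is $K_\varepsilon<1$ such that $\|J_Av-J_Av'\|\le K_\varepsilon\|v-v'\|$ whenever $\|v-v'\|\ge\varepsilon$.

### 3.1. Regularized forward substitution

For $\varepsilon>0$, one query evaluates the Tikhonov regularization
$$
R^A_\varepsilon y:=(A+\varepsilon I)^{-1}y=J_{A/\varepsilon}(y/\varepsilon).
$$

**Lemma 3.1 (Regularized inverses).** Let $A\in\mathsf M$ and $y\in\operatorname{ran}A$, and let $z$ be the least-norm element of $A^{-1}y$.

1. $R^A_\varepsilon$ is $\varepsilon^{-1}$-Lipschitz, and $R^A_\varepsilon y\to z$ as $\varepsilon\downarrow0$.
2. If $A$ is $\mu$-strongly monotone, then $\|R^A_\varepsilon y'-z\|\le(\|y'-y\|+\varepsilon\|z\|)/\mu$.
3. If $A\in\mathsf U$, then $R^A_\varepsilon y'\to z$ as $(\varepsilon,y')\to(0,y)$.

*Proof.* The Lipschitz bound follows from strong monotonicity of $A+\varepsilon I$. The convergence in part 1 is [2, Theorem 23.44] applied to $A-y$.

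Put $z'=R^A_\varepsilon y'$ and $\delta=\|y'-y\|+\varepsilon\|z\|$. Then $y'-\varepsilon z'\in Az'$, and
$$
0\le\langle z'-z,\ y'-\varepsilon z'-y\rangle\le\delta\|z'-z\|-\varepsilon\|z'-z\|^2.\tag{3.1}
$$
Under strong monotonicity the middle term is at least $\mu\|z'-z\|^2$, which proves part 2. In general, (3.1) gives $\varepsilon\|z'-z\|\le\delta$, and hence $\|y'-\varepsilon z'-y\|\le2\delta$. Part 3 now follows from (U1), since $z'=A^{-1}(y'-\varepsilon z')$. ∎

**Theorem 3.2 (Towers of height $h(\tau)$).** If $h(\tau)<\infty$, a deterministic tower of height $h(\tau)$ strongly solves every instance in $\mathcal P_\tau$. Each of its procedures evaluates one resolvent of each factor.

*Proof.* Set $z_0=0$, and let $z_i$ be the least-norm element of $A_i^{-1}z_{i-1}$. These sets are nonempty. Indeed, before the first letter $\mathsf M$ the points $z_i$ are forced by (2.1), so solvability gives nonemptiness up to and including that letter. Since $h(\tau)<\infty$, all later factors belong to $\mathsf U$ and are surjective. Thus $z_n$ is a solution.

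Let $h=h(\tau)$. Cut $\{1,\ldots,n\}$ into $h$ consecutive segments, beginning a new one at each $j>p$ with $\tau_j\in\{\mathsf T,\mathsf M\}$. Given $\mathbf k\in\mathbb N^h$, put $\varepsilon_i=k_1^{-2}$ for $i<p$. Put $\varepsilon_i=k_l^{-1}$ for every other index $i$ in the $l$th segment. Compute
$$
u_0=0,\qquad u_i=R^{A_i}_{\varepsilon_i}u_{i-1},\qquad x_{\mathbf k}=u_n.
$$

Let $k_1\to\infty$. Lemma 3.1(2) gives $\|u_{p-1}-z_{p-1}\|=O(k_1^{-2})$. By Lemma 3.1(1),
$$
\|u_p-z_p\|\le k_1\|u_{p-1}-z_{p-1}\|+\|R^{A_p}_{1/k_1}z_{p-1}-z_p\|\to0.
$$
The remaining factors of the first segment belong to $\mathsf U$, so Lemma 3.1(3) gives $u_i\to z_i$ throughout that segment.

The maps in later segments are continuous and independent of $k_1$. Hence $\lim_{k_1}x_{\mathbf k}$ exists, and it is obtained by giving the second segment its exact input. Now let $k_2\to\infty$, using Lemma 3.1(1) for the first factor of that segment and Lemma 3.1(3) for the others. After $h$ such steps we obtain $z_n$. ∎

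### 3.2. The triangular iteration with a uniformly monotone inner factor

The preceding tower uses unbounded step sizes. For the second column of Table 1, the fixed-step method of [11] suffices.

**Proposition 3.3 (Anchored triangular iteration).** Let $A\in\mathsf M$ have a zero, let $B\in\mathsf U$, and let $\alpha,\beta>0$ and $\theta\in\mathbb R$. Replace the first row of (1.1) by $y^{k+1}=\frac{k+1}{k+2}J_{\alpha A}y^k$. Then $x^k$ converges strongly to a solution of $0\in A(Bx)$.

*Proof.* By Wittmann's theorem on Halpern's iteration [14], $y^k$ converges strongly to the least-norm zero $y^\star$ of $A$. By (U1), the point $x^\star=B^{-1}y^\star$ exists, and it satisfies $x^\star=J_{\beta B}(x^\star+\beta y^\star)$.

Put $d_k=\|x^k-x^\star\|$ and $\delta_k=\beta\|\bar y^k-y^\star\|\to0$. Nonexpansiveness and (U2), applied to $\beta B$, give
$$
d_{k+1}\le\max\{\varepsilon,\ K_\varepsilon(d_k+\delta_k)\}
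$$
for every $\varepsilon>0$. Thus $(d_k)$ is bounded, and $\bar d=\limsup d_k$ satisfies $\bar d\le\max\{\varepsilon,K_\varepsilon\bar d\}$. It follows that $\bar d\le\varepsilon$ for every $\varepsilon>0$. ∎

## 4. Two families of convex gradients

Both constructions prescribe the inverse of the desired operator. We use the following standard fact [2, Theorem 18.15]. If $f$ is proper, lower semicontinuous, and $\mu$-strongly convex, then $G=(\partial f)^{-1}=\nabla f^*$ is everywhere defined and
$$
\langle x-x',Gx-Gx'\rangle\ge\mu\|Gx-Gx'\|^2.\tag{4.1}
$$
In particular, $G$ is $\mu^{-1}$-Lipschitz.

### 4.1. An outer factor that hides its zero

An exact vector can carry infinitely many bits, so a lower bound must prevent one answer from identifying the instance. As in oracle lower bounds for convex minimization [8, 15], we hide information in terms that vanish near the query. Let
$$
\Delta:=\Big\{\gamma\in\ell^2:\gamma_k\ge0,\ \sum_k\gamma_k\le1\Big\}.
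$$

**Proposition 4.1 (Finite dependence away from the zero).** There are uniformly monotone smooth gradients $Q_\gamma$ on $\ell^2$, indexed by $\gamma\in\Delta$, with the following properties.

1. The unique zero of $Q_\gamma$ is $\gamma$.
2. For each resolvent or forward query to $Q_\gamma$ at a point $v\ne\gamma$, there is $K$ such that $Q_{\gamma'}$ gives the same answer whenever $\gamma'\in\Delta$ agrees with $\gamma$ in its first $K$ coordinates.

*Proof.* For $k\in\mathbb N$, define
$$
\rho_k(t)=\int_{-\infty}^t\min\{1,(1+ks)_+\}\,ds,\qquad q_k(a)=a_k-\tfrac12\|a\|^2=\tfrac12\big(1-\|a-e_k\|^2\big).
$$
The function $\rho_k$ is convex and vanishes on $(-\infty,-1/k]$. Its derivative is Lipschitz, takes values in $[0,1]$, and equals $1$ at $0$. The function $\pi_k=\rho_k\circ q_k$ satisfies $0\le\pi_k\le1$ and
$$
\nabla\pi_k(a)=\rho_k'(q_k(a))\,(e_k-a).
$$
This gradient vanishes when $\|a-e_k\|\ge\sqrt3$. It is therefore Lipschitz and bounded in norm by $\sqrt3$. Moreover,
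$$
\tfrac12\|a\|^2+\pi_k(a)=\sup_{s\in[0,1]}\Big\{\tfrac{1-s}2\|a\|^2+sa_k-\rho_k^*(s)\Big\}
$$
is convex in $a$. Since $\sum_k\gamma_k\le1$, the function
$$
\varphi_\gamma(a):=\|a\|^2+\sum_k\gamma_k\pi_k(a)
$$
is $1$-strongly convex. Its gradient is $C_\gamma=2I+\sum_k\gamma_k\nabla\pi_k$. The series converges uniformly, so $C_\gamma$ is uniformly continuous.

Set $Q_\gamma=C_\gamma^{-1}=\nabla\varphi_\gamma^*$, which satisfies (4.1) with $\mu=1$. Uniform continuity of $C_\gamma$ implies
$$
\phi(t):=\inf\{\|Q_\gamma y-Q_\gamma y'\|^2:\|y-y'\|\ge t\}>0\qquad(t>0).
$$
Hence $Q_\gamma$ is uniformly monotone with modulus $\phi$. Since $\nabla\pi_k(0)=e_k$, we have $C_\gamma(0)=\gamma$. This proves part 1.

A query at $v$ is determined by the unique pair $(y,a)$ with
$$
y=C_\gamma(a),\qquad y+\lambda a=v.
$$
A resolvent query has $\lambda>0$ and returns $y$. A forward query has $\lambda=0$ and returns $a$. If $v\ne\gamma$, then $a\ne0$. As $a_k\to0$, there is $K$ such that $q_k(a)\le-1/k$ for all $k>K$. Thus $\nabla\pi_k(a)=0$ for $k>K$, and $C_{\gamma'}(a)=C_\gamma(a)$ for every $\gamma'$ as in part 2. The same pair $(y,a)$ therefore answers the query to $Q_{\gamma'}$. ∎

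### 4.2. An inner factor that evaluates a prescribed map

For a Hilbert space $\mathcal Y$, let $C_b^2(\mathcal Y)$ be the algebra of bounded real $C^2$ functions with bounded first and second derivatives. The next result needs no bound that is uniform in $j$.

**Proposition 4.2 (Realization by an inverse gradient).** Let $\Phi=(\Phi_j)_{j\in\mathbb N}$ be any sequence in $C_b^2(\mathcal Y)$. There is a strictly monotone smooth gradient $B_\Phi$ on $\mathcal Y\oplus\ell^2$ such that, for every $y\in\mathcal Y$,
$$
B_\Phi^{-1}(y,0)=\begin{cases}\{(y,\Phi(y))\},&\Phi(y)\in\ell^2,\\ \varnothing,&\text{otherwise.}\end{cases}\tag{4.2}
$$

*Proof.* Let $K_j\ge1$ bound $|\Phi_j|$, $\|\nabla\Phi_j\|$, and $\|\nabla^2\Phi_j\|$. Put
$$
\eta_j=2^{-j-1},\qquad \varepsilon_j=\frac{\eta_j}{2K_j},\qquad M_j=\frac{4K_j^2}{\eta_j},
$$
and define on $\mathcal Y\oplus\mathbb R$
$$
f_j(y,t)=\frac{\eta_j}2\|y\|^2+\varepsilon_j\sin(t/\varepsilon_j)\,\Phi_j(y)+\frac{M_j}2t^2.
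$$
The second derivative of $f_j$ in a direction $(u,\sigma)$ is at least
$$
(\eta_j-\varepsilon_jK_j)\|u\|^2-2K_j\|u\||\sigma|+\Big(M_j-\frac{K_j}{\varepsilon_j}\Big)\sigma^2=\frac{\eta_j}2\Big(\|u\|-\frac{2K_j}{\eta_j}|\sigma|\Big)^2.
$$
Thus $f_j$ is convex. Since $f_j\ge-\eta_j/2$ and $\sum_j\eta_j=1/2$, the function
$$
f(y,w):=\tfrac14(\|y\|^2+\|w\|^2)+\sum_jf_j(y,w_j)
$$
is well defined with values in $(-\infty,\infty]$, lower semicontinuous, and $\frac12$-strongly convex. It is proper because $f(y,0)=\frac12\|y\|^2$. Hence $B_\Phi:=(\partial f)^{-1}$ is a smooth gradient.

Let $(y,w)\in\operatorname{dom}f$. The sine terms and their $y$-gradients are bounded by $\eta_j/2$, so $f(\cdot,w)$ is differentiable. The function $f$ is also differentiable along each coordinate $w_j$. These partial derivatives determine any subgradient, so $\partial f(y,w)$ has at most one element. Thus $B_\Phi$ is injective, and (4.1) shows that it is strictly monotone.

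At $(y,0)$ the partial derivatives are $y$ and $\Phi_j(y)$. A subgradient there must equal $(y,\Phi(y))$, which requires $\Phi(y)\in\ell^2$. Conversely, suppose that $\Phi(y)\in\ell^2$. Convexity of $f_j$ gives
$$
f_j(y',w_j)\ge f_j(y,0)+\eta_j\langle y,y'-y\rangle+\Phi_j(y)w_j.
$$
Sum over $j$ and add the gradient inequality for the quadratic term. The result is
$$
f(y',w)\ge f(y,0)+\langle y,y'-y\rangle+\langle\Phi(y),w\rangle,
$$
so $(y,\Phi(y))\in\partial f(y,0)$. ∎

### 4.3. Solution sets of compositions

The zero set of a maximal monotone operator is convex. The domain of a subdifferential need not be [12, Section 23], and for compositions this leaves no restriction on the shape of the solution set.

**Corollary 4.3 (Arbitrary closed solution sets).** Let $F$ be a closed subset of a separable Hilbert space $\mathcal Y$. There is a strictly monotone smooth gradient $B$ on $\mathcal Y\oplus\ell^2$ such that $B^{-1}(y,0)$ equals $\{(y,0)\}$ for $y\in F$ and is empty otherwise. For the orthogonal projection $P(y,w)=(0,w)$,
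$$
\operatorname{zer}(P\circ B)=F\times\{0\}.
$$

*Proof.* If $F=\mathcal Y$, take $B=I$. Otherwise write $\mathcal Y\setminus F$ as a countable union of open balls with centers $v_i$ and radii $r_i$. The functions $(r_i^2-\|y-v_i\|^2)_+^3$ belong to $C_b^2(\mathcal Y)$. Let $\Phi$ list each of them infinitely often.

For $y\in F$ we have $\Phi(y)=0$. For $y\notin F$, some positive number occurs infinitely often in $\Phi(y)$, so $\Phi(y)\notin\ell^2$. Apply Proposition 4.2. ∎

## 5. Lower bounds

### 5.1. A predicate with $r$ alternating quantifiers

Fix $r\ge1$. Consider the tree of sequences $s\in\mathbb N^d$ of length $|s|=d\le r$. Its root is $\varnothing$, and the children of $s$ are $sl$ for $l\in\mathbb N$. Give $\Omega=\{0,1\}^{\mathbb N^r}$ the product topology. For $\omega\in\Omega$, define
$$
\nu_s(\omega)=\omega_s\quad(|s|=r),\qquad \nu_s(\omega)=1-\min_l\nu_{sl}(\omega)\quad(|s|<r).
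$$
Thus an inner node has value $1$ exactly when one of its children has value $0$.

We use two classical facts about the Borel classes. An $h$-fold iterated pointwise limit of continuous real functions pulls open sets back to $\boldsymbol\Sigma^0_{h+1}$ sets [6, Theorem 24.3]. On the Cantor space, $\boldsymbol\Sigma^0_r\not\subset\boldsymbol\Pi^0_r$ [6, Theorem 22.4]. The following consequence is standard.

**Lemma 5.1 (Baire class of the root value).** If $h<r$, then $\nu_\varnothing$ is not an $h$-fold iterated pointwise limit of continuous functions on $\Omega$.

*Proof.* We claim that every $\boldsymbol\Sigma^0_r$ subset of the Cantor space is a continuous preimage of $\{\nu_\varnothing=1\}$. For $r=1$, write an open set as a union of complements of clopen sets $D_l$, and let $\omega_l$ be the indicator of $D_l$. For the inductive step, write a $\boldsymbol\Sigma^0_{r+1}$ set as a union of complements of $\boldsymbol\Sigma^0_r$ sets $D_l$. On the subtree of the $l$th child, use the map already constructed for $D_l$.

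If $\nu_\varnothing$ were such an iterated limit, $\{\nu_\varnothing=1\}$ would belong to $\boldsymbol\Pi^0_{h+1}\subset\boldsymbol\Pi^0_r$. The claim would then give $\boldsymbol\Sigma^0_r\subset\boldsymbol\Pi^0_r$. ∎

### 5.2. Encoding the tree in Hilbert space

Let $r\ge2$. For a node $s=(s_1,\ldots,s_d)$ with $d<r$, put
$$
c_s=2^{-1-d-s_1-\cdots-s_d},\qquad \kappa_{sl}=(1-\nu_{sl})\prod_{l'<l}\nu_{sl'}.
$$
The number $\kappa_{sl}$ is $1$ if $sl$ is the first child of $s$ with value $0$, and is $0$ otherwise. We have
$$
\sum_l\kappa_{sl}=\sum_l\kappa_{sl}^2=\nu_s,\qquad \sum_{|s|=d}c_s=2^{-1-d}.\tag{5.1}
$$

For $1\le i\le r$, let $y_i$ have coordinates
$$
(y_i)_{sl}=c_s\kappa_{sl}(\omega),\qquad |s|=r-i,\quad l\in\mathbb N.
$$
For $i\ge2$ this is a vector in $\mathcal Y_i=\ell^2(\mathbb N^{r+1-i})$. To $y_1$ we append a *tag* $\xi$ from the uncountable set $\Xi=\prod_{j\ge1}\{0,2^{-j-1}\}$, so that
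$$
y_1=y_1(\omega,\xi)\in\mathcal Y_1:=\ell^2(\mathbb N^r)\oplus\ell^2.
$$
The tag will keep the algorithm from querying the point $y_1$ itself.

Enumerate the coordinates of $\mathcal Y_1$ to identify it with $\ell^2$. By (5.1), $y_1\in\Delta$ and
$$
\sum_{i=1}^r\|y_i\|^2\le\|\xi\|^2+\sum_sc_s^2\le\tfrac14+\tfrac12<1.\tag{5.2}
$$
Each coordinate of $y_1$ takes at most two values. For fixed $\xi$, it depends on finitely many entries of $\omega$.

We now pass from one level to the next by smooth functions. Fix a smooth compactly supported $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$ and $\chi(1)=1$. For $|s|=r-i$, define
$$
N_s(u)=\chi\Big(c_s^{-2}\sum_lu_{sl}^2\Big),\qquad u\in\mathcal Y_i.
$$
This function depends only on the block $(u_{sl})_l$ and vanishes when that block has large norm. Hence $N_s\in C_b^2(\mathcal Y_i)$. By (5.1), $N_s(y_i)=\nu_s$.

For $2\le i\le r$ and $|s|=r-i$, set
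$$
\Phi^i_{sl}(u)=c_s\big(1-N_{sl}(u)\big)\prod_{l'<l}N_{sl'}(u),\qquad u\in\mathcal Y_{i-1}.
$$
These countably many functions belong to $C_b^2(\mathcal Y_{i-1})$, and
$$
\Phi^i(y_{i-1})=y_i\qquad(2\le i\le r).\tag{5.3}
$$

### 5.3. From exact queries to continuous functions

**Lemma 5.2 (Reduction to the root value).** Let $\mathcal X=\mathcal Y_1\oplus\mathcal X'$. For $\gamma\in\Delta$, consider the tuple
$$
\mathcal I(\gamma)=(Q_\gamma\oplus D,\ A_2,\ldots,A_n),
$$
where $D,A_2,\ldots,A_n$ are fixed smooth gradients. Let $\Lambda:\mathcal X\to\mathbb R$ be continuous. Suppose that, for all $(\omega,\xi)\in\Omega\times\Xi$, the instance $\mathcal I(y_1(\omega,\xi))$ has a unique solution $x$, and that $\Lambda(x)=\nu_\varnothing(\omega)$.

Then no randomized tower of height $h<r$ strongly solves all these instances. If $\Lambda$ is also linear, no such tower weakly solves them all.

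*Proof.* Suppose that such a tower exists.

*Choice of the tag.* Let $\Delta_0\subset\Delta$ consist of all truncations of the vectors $y_1(\omega,\xi)$, obtained by keeping finitely many initial coordinates and setting the rest to zero. Each coordinate has at most two possible values, so $\Delta_0$ is countable.

Run every procedure of the tower on $\mathcal I(\gamma)$ for every $\gamma\in\Delta_0$, whether or not the run stops. List the $\mathcal Y_1$-components of all query points as random vectors $V_1,V_2,\ldots$, using the value $0$ for a query that is not made. The tag component of each $V_j$ has at most countably many atoms. Choose $\xi\in\Xi$ that is an atom of none of them, and write $\gamma(\omega)=y_1(\omega,\xi)$. Outside one null set of seeds,
$$
V_j\ne\gamma(\omega)\qquad\text{for all }j\text{ and all }\omega\in\Omega.\tag{5.4}
$$

*Finite dependence of a run.* Fix a seed satisfying (5.4), a procedure, and $\omega$. We claim that for every $t\ge0$ there is $K_t$ with the following property. The first $t$ queries and answers are the same on all instances $\mathcal I(\gamma')$ for which $\gamma'\in\Delta$ agrees with $\gamma(\omega)$ in the first $K_t$ coordinates.

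For $t=0$ there is nothing to prove. If the claim holds for $t$, the procedure takes the same next action on all these instances. One of them has $\gamma'\in\Delta_0$. So if the action is a query, its $\mathcal Y_1$-component is some $V_j$, which differs from $\gamma(\omega)$. Only the block $Q_\gamma$ depends on $\gamma$, and Proposition 4.1(2) supplies $K_{t+1}\ge K_t$.

Finitely many coordinates of $\gamma(\omega)$ depend on finitely many entries of $\omega$. Consequently, if the procedure stops at $\omega$, it stops with the same output on a neighborhood of $\omega$.

*Passage to the limits.* Let $x_{\mathbf k}(\omega)$ be the output on $\mathcal I(\gamma(\omega))$. Let $\vartheta$ be the projection of $\mathbb R$ onto $[0,1]$, and define
$$
g_{\mathbf k}(\omega)=\mathbb E\,\vartheta\big(\Lambda(x_{\mathbf k}(\omega))\big).
$$
If $\omega^j\to\omega$, then almost surely $x_{\mathbf k}(\omega^j)=x_{\mathbf k}(\omega)$ for all large $j$. By dominated convergence, $g_{\mathbf k}$ is continuous.

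In both cases of the lemma, $\vartheta\circ\Lambda$ is continuous for the topology in which the tower takes its limits. For each $\omega$, applying dominated convergence $h$ more times gives
$$
\lim_{k_h\to\infty}\cdots\lim_{k_1\to\infty}g_{\mathbf k}(\omega)=\nu_\varnothing(\omega).
$$
This contradicts Lemma 5.1. ∎

### 5.4. One limit for each strictly monotone factor

**Theorem 5.3 ($n$ factors require $n$ limits).** For each $n\ge2$ there are strictly monotone smooth gradients $A_2,\ldots,A_n$ with the following property. No randomized tower of height less than $n$ weakly solves (1.2) for every uniformly monotone smooth gradient $A_1$ for which a solution exists.

For strong limits, $A_2,\ldots,A_n$ can be chosen so that the same conclusion holds even among instances whose solution lies in the unit ball.

*Proof.* Take $r=n$ and $\mathcal X=\mathcal Y_1\oplus\cdots\oplus\mathcal Y_n$. Let $A_1=Q_{y_1}\oplus I$, which is a uniformly monotone smooth gradient. For $i\ge2$, let $A_i$ act as $B_{\Phi^i}$ on $\mathcal Y_{i-1}\oplus\mathcal Y_i$ and as the identity on the other summands. These are strictly monotone smooth gradients, independent of $\omega$ and $\xi$.

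The first equation of (2.1) gives $z_1=(y_1,0,\ldots,0)$. By (4.2) and (5.3), the remaining equations have the unique solutions
$$
z_i=(y_1,\ldots,y_i,0,\ldots,0).
$$
Thus $x=(y_1,\ldots,y_n)$, and $\|x\|<1$ by (5.2). Since $c_\varnothing=1/2$, we have $2\|y_n\|=\nu_\varnothing$. Lemma 5.2 with $\Lambda(u_1,\ldots,u_n)=2\|u_n\|$ proves the assertion about strong limits.

For weak limits, replace $\Phi^n_l$ by $2l\,\Phi^n_l$ in the definition of $A_n$. The last component of the solution becomes $(l\kappa_l)_{l\in\mathbb N}$. This vector has at most one nonzero entry, so it belongs to $\ell^2$. The functional
$$
\Lambda(u_1,\ldots,u_n)=\sum_l\frac{(u_n)_l}{l}
$$
is bounded and linear. Its value at the solution is $\sum_l\kappa_l=\nu_\varnothing$, and Lemma 5.2 applies again. ∎

The inner factors are fixed before the tower is chosen. The lower bound therefore holds even if the algorithm knows them completely.

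### 5.5. A merely monotone outer factor

We now let a single inner factor check all levels of the tree. Representing a Borel condition by a closed condition on a unique witness is a classical idea of Lusin and Souslin [6, Theorem 13.7].

**Theorem 5.4 (Two factors with infinite index).** There is a strictly monotone smooth gradient $B$ with the following property. No randomized tower of finite height weakly solves $0=A(Bx)$ for all smooth gradients $A$ for which the solution exists, is unique, and has norm at most $2$.

*Proof.* Let $\mathcal Z$ be a separable infinite-dimensional Hilbert space. For each $r\ge2$, fix an isometric identification of $\mathcal Z$ with $\mathcal Y_1\oplus\cdots\oplus\mathcal Y_r\oplus\mathbb R$, using the spaces of Section 5.2 for that $r$. Define
$$
F_r=\{(u_1,\ldots,u_r,t):\ u_i=\Phi^i(u_{i-1})\ \text{for }2\le i\le r,\ \ t=N_\varnothing(u_r)\}.
$$
Coordinate by coordinate, these are equations between continuous functions, so $F_r$ is closed. The vectors $e_r$ are at mutual distance $\sqrt2$. Hence
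$$
F=\bigcup_{r\ge2}F_r\times\{e_r\}\subset\mathcal Z\oplus\ell^2
$$
is closed as well. Let $B$ be the operator that Corollary 4.3 associates with $F$, acting on $\mathcal X=(\mathcal Z\oplus\ell^2)\oplus\ell^2$.

Given a tower of height $h$, take $r=h+1$. In the coordinates for this $r$, define the smooth gradient
$$
A(u_1,\ldots,u_r,t,v,w)=(Q_{y_1}u_1,\ 0,\ldots,0,\ v-e_r,\ w),
$$
where the zeros occupy the positions of $u_2,\ldots,u_r,t$.

The equation $A(Bx)=0$ says that $Bx=(u_1,\ldots,u_r,t,e_r,0)$ with $u_1=y_1$. By Corollary 4.3, this holds exactly when $x$ equals that vector and $(u_1,\ldots,u_r,t)\in F_r$. By (5.3), the unique solution is
$$
x=(y_1,\ldots,y_r,\nu_\varnothing,e_r,0).
$$
It satisfies $\|x\|^2<3$ by (5.2). Apply Lemma 5.2 with $\Lambda$ equal to the coordinate $t$. ∎

## 6. The classification

### 6.1. The exact index

**Theorem 6.1 (Index of a composition).** Let $\mathcal X$ be a separable infinite-dimensional real Hilbert space, and let $\tau\in\{\mathsf S,\mathsf U,\mathsf T,\mathsf M\}^n$. The least height of a tower that solves every instance in $\mathcal P_\tau$ is the number $h(\tau)$ in (2.2), where $\infty$ means that no finite height suffices.

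This value is the same for strong and weak limits, and for deterministic and randomized towers. It is unchanged if the factors are required to be smooth gradients and the solution is required to be unique.

*Proof.* Theorem 3.2 gives the upper bound with deterministic procedures and strong limits. For the lower bound, note that the identity is a smooth gradient of all four types. Inserting it as a factor changes neither the solutions nor the available information.

If $h(\tau)=\infty$, place the operators $A$ and $B$ of Theorem 5.4 at positions $i<j$ as in (2.2), and place identities elsewhere.

If $2\le h(\tau)<\infty$, then $\tau_p\supset\mathsf U$. Use Theorem 5.3 with $h(\tau)$ factors. Place its first factor at position $p$, its other factors in order at the positions $j>p$ with $\tau_j\in\{\mathsf T,\mathsf M\}$, and identities elsewhere.

If $h(\tau)=1$, there is nothing to prove. ∎

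The case $n=2$ is Table 1. For longer cascades, the hypothesis that one factor is strongly monotone becomes the hypothesis that all but one are.

**Corollary 6.2 (Cascades).** In the setting of Theorem 6.1, suppose that the factors are strongly monotone except at $m\ge1$ prescribed positions. If the exceptional factors range over $\mathsf T$, the index is $m$. If they range over $\mathsf M$, it is $1$ for $m=1$ and $\infty$ for $m\ge2$.

*Proof.* Evaluate (2.2). ∎

### 6.2. Role of the assumptions

**Remark 6.3 (A known modulus).** The entries $2$ in the second row of Table 1 become $1$ if a modulus $\phi$ of $A$ is supplied. Let $y^\star$ be the zero of $A$, and put $y_\varepsilon=R^A_\varepsilon0$. Then
$$
\phi(\|y_\varepsilon-y^\star\|)\le-\varepsilon\langle y_\varepsilon-y^\star,y_\varepsilon\rangle\le\tfrac{\varepsilon}{4}\|y^\star\|^2.
$$
With $\varepsilon_k=\phi(k^{-2})/k$, this gives $\|y_{\varepsilon_k}-y^\star\|<k^{-2}$ for large $k$. By Lemma 3.1(1), $R^B_{1/k}y_{\varepsilon_k}$ converges to a solution whenever one exists. By contrast, Theorem 3.2 does not need to know the constant of a strongly monotone factor.

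**Remark 6.4 (Finite dimension).** If $\dim\mathcal X<\infty$, exhaustive search solves every solvable instance with one limit. With $z_0=0$, the function
$$
G(z_1,\ldots,z_n)=\sum_{i=1}^n\|z_i-J_{A_i}(z_i+z_{i-1})\|
$$
is $3n$-Lipschitz and vanishes exactly at the solutions of (2.1). Enumerate the closed unit lattice cubes of $\mathcal X^n$, and order the dyadic subcubes of each generation lexicographically by ancestry. At step $k$, consider the generation-$k$ subcubes of the first $k$ unit cubes. Select the first whose center satisfies $G\le3n\cdot\operatorname{diam}$, if there is one.

For each $d$, let $E_d$ be the first generation-$d$ cube containing a zero. The function $G$ is bounded away from zero on the finitely many cubes before $E_d$. Hence the selected centers eventually lie in $E_d$. Since $d$ is arbitrary, they converge to a zero.

## Conclusions and future work

In infinite dimensions, the convergence theory of [11] for pure compositions admits exactly one improvement on the scale considered here: the inner factor may be uniformly instead of strongly monotone. On the remaining classes of Table 1 no resolvent algorithm always converges to a solution. The obstruction persists for smooth convex data, unique solutions, and randomized methods.

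These results concern the iterates and do not exclude convergence of residuals. The hard inner factors also couple infinitely many coordinates. It would be useful to determine the index when the inner factor acts pointwise on $L^2$, as the device laws of [11] do. It also remains open here what the exact index is for weak limits when the factors are strictly monotone and a bound on the lifted solution is supplied.
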